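# WHAT IS A LENS WORTH? THE SAMPLE COST OF FEATURE DISCOVERY IN ORTHOGONAL OBLIQUE TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gated networks trained on data labeled by an oblique decision tree tend to find the root split first. A recent account attributes this to the root's large scope, and to layers that act as lenses for one another. We ask what scope and lenses are worth in *examples*. For a complete orthogonal tree of depth $D$ in dimension $d\ge 2^{D+1}$, we answer up to universal constants. Scope alone is worth at most a constant factor. Below $c\,d2^D$ examples, no estimator has appreciable correlation with any routing split, including the root, and no classifier beats chance by more than $O(2^{-D/2})$. A lens is worth an exponential factor. Revealing the $k$ levels beneath a split reduces its sample complexity to $\Theta(d2^{D-k/2})$, and revealing the leaves as well reduces it to $\Theta(d2^{D-k})$. Finally, a learner can build its own lens. With $C\,d2^D$ examples and no side information, the root can be located to within $O(D2^{-D})$. Thus the root passes from invisible to exponentially well determined as the data grow by a constant factor.

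## 1 INTRODUCTION

Hierarchical features are often discovered in a definite order during training. Whether the early features also need less data is a separate question. Three lines of work bear on it.

1. *Features with wider scope are more prominent.* (Banerjee et al., 2025; Anonymous, 2026). On tree-labeled data, Anonymous (2026) observes that parents are captured before their children. That paper also proves, for the population loss, that moving one layer along a leaf direction pushes other layers along its ancestors. It gives no sample complexities. Since every example passes through the root, one might guess that $O(d)$ examples reveal it.
2. *Features emerge one at a time as the data grow.* (Defilippis et al., 2026). For sums of single-index functions with decaying coefficients, there is a cascade of information-theoretic thresholds. A tree is not of this form, because a split is visible only through the unknown functions on its two sides.
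3. *Weak recovery thresholds can be computed.* (Aubin et al., 2018; Troiani et al., 2024; Krzakala et al., 2026; Montanari & Wang, 2026). Precise theories cover Bayes estimators, message passing, spectral methods and Hessians along gradient descent. They fix the number of hidden directions and let $d\to\infty$. A tree has $2^D-1$ directions, possibly a constant fraction of $d$, and the dependence on this number is what we want to know.

We work at finite $d$ and $D$, and our lower bounds hold for all estimators. Counting parameters suggests that $d2^D$ examples are needed to learn the *whole* tree. We show that they are needed even to obtain a weak estimate of *one* split.

### 1.1 Contributions

We prove a barrier at order $d2^D$ examples that is the same for every routing node (Theorem 3.1). We give matching upper and lower bounds on how far a lens lowers it, with polynomial-time estimators (Theorem 4.1). We then show that feedback from descendants makes the estimation error of the root collapse just above the barrier (Theorem 5.1). To our knowledge, these are the first tight sample complexities for recovering splits in this model.

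## 2 TREE DATA AND LENS ORACLES

### 2.1 The Oblique Decision Tree Setting

We use the complete, orthogonal, balanced trees of Banerjee et al. (2025). The nodes of a complete binary tree with levels $0,\dots,D-1$ carry orthonormal vectors $u_i\in\mathbb R^d$. The root is node $0$. The $n=2^{D-1}$ nodes of the last level are *leaves*, and the others are *routing nodes*.

A routing node $i$ sends $x$ to its child $i+$ or $i-$ according to the sign of $u_i\cdot x$. Let $R_i$ be the event that $x$ reaches $i$, and let $J(x)$ be the leaf reached. The label is
$$y(x)=\operatorname{sgn}(u_{J(x)}\cdot x).$$
The learner sees $m$ independent examples with $x\sim N(0,I_d)$. This is equivalent to the setting of Anonymous (2026), by normalizing $x$ and negating the leaf vectors.

Throughout, $D\ge2$ and $d\ge2^{D+1}$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

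### 2.2 The Oracle Setting

In a single-path Deep Linearly Gated Network (DLGN), $a\prod_\ell\phi(w_\ell\cdot x)$, each gate receives a perceptron update in which the examples are weighted by the other gates. This weight is the *lens*. To measure what other layers can contribute, we suppose that they have learned their splits exactly, and allow any use of that knowledge.

Fix a routing node $v$ and a set $S$ of routing levels strictly below it.

- The oracle $\mathcal O(v,S)$ reveals every vector outside the subtree of $v$, and the vectors of the descendants of $v$ at the levels in $S$. Positions in the tree are revealed too.
- The oracle $\mathcal O^+(v,S)$ also reveals all leaf vectors.

The *overlap* of a unit-vector estimator $\hat u$ is $\mathbb E(\hat u\cdot u_v)^2$. We write $m^*(\mathcal O)$ for the least $m$ at which some estimator using $\mathcal O$ has overlap at least $1/2$ on every tree.

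## 3 A COMMON BARRIER FOR ALL SPLITS

### 3.1 Lower Bounds

**Theorem 3.1 (Data barrier).** *Let $|S|=k$ and $\alpha=m/(dn)$. In each of the following cases, every estimator obeys the stated bound on some tree.*

*(a) With $\mathcal O(v,S)$ and $\alpha\le c2^{-k/2}$, the overlap is at most $C\alpha\sqrt{2^k-1}+Cd^{-1/4}$.*

*(b) With $\mathcal O^+(v,S)$ and $\alpha\le c2^{-k}$, the overlap is at most $C\sqrt{\alpha2^k}+Cd^{-1/2}$.*

*(c) With all leaf vectors revealed and $\alpha\le c$, the expected test error of a learned classifier is at least $\frac12-Cn^{-1/2}$.*

The bounds also hold on average over a uniformly random tree, since an estimator can first apply a random rotation to its input.

When $k=0$, the first term in (a) vanishes. Below $c\,d2^D$ examples, the overlap therefore tends to zero with the dimension, uniformly in the depth and in the node.

### 3.2 Why the Level Does Not Matter

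The proof compares two independent random trees. Heuristically, their top $p$ levels nearly agree with probability $e^{-\Theta(d2^p)}$. With shared leaves, this agreement gives their labels correlation about $2^p/n$, which is worth a factor $e^{\alpha d2^p}$ in the second moment of the likelihood. Cost and gain grow at the same rate in $p$, so no initial part of the tree is cheaper than the whole.

This balance is also the difficulty: losing a constant factor per level would change the exponent of $2^D$. Lemma A.1 controls all partial agreements, including those between vectors at different levels, while losing only a constant in total.

## 4 THE VALUE OF A LENS

### 4.1 Matching Rates

**Theorem 4.1 (Value of a lens).** *Let $v$ be any routing node.*

*(a) If $S$ consists of the $k\ge0$ routing levels immediately below $v$, then*
$$m^*(\mathcal O(v,S))\asymp d\,2^{D-k/2}.$$
*No other choice of $k$ levels does better by more than a constant factor.*

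*(b) For any set $S$ of $k\ge0$ routing levels below $v$,*
$$m^*(\mathcal O^+(v,S))\asymp d\,2^{D-k}.$$

*Polynomial-time estimators attain both rates.*

Each level of lens saves a factor $\sqrt2$, or a factor $2$ if the leaves are known. The leaves alone save only a constant factor, although they are more than half of the parameters.

If everything except $u_v$ is revealed, then $k=D-2-\operatorname{lev}(v)$, and (b) gives $d2^{\operatorname{lev}(v)}$. This is the rate that scope suggests. It is reached only when the lens is within a bounded number of levels of being complete.

### 4.2 The Estimators

When descendants are revealed, our estimators are averaged perceptron updates through a suitable lens. When none are revealed, we use the principal Hessian directions of Li (1992), based on
$$\hat H=\frac1m\sum_{t=1}^m y_tx_tx_t^\top .$$
For a single-path DLGN with all gating vectors zero, the label-dependent part of each cross-layer Hessian block is a multiple of $\hat H$.

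**Proposition 4.2 (Root from the Hessian).** *If $m\ge Cdn$, a polynomial-time estimator with no oracle satisfies*
$$\min_\pm|\hat u\pm u_0|\le C\sqrt{dn/m}$$
*with probability at least $1-e^{-d}$. It uses the two extreme eigenvectors of $\hat H$ and one scalar test.*

So the second-order signal identified by Anonymous (2026) finds the root with the smallest possible order of examples.

## 5 FEEDBACK AND BROADER INTERPRETATION

Anonymous (2026) hypothesizes a positive feedback between the lens and separator roles of a neuron. The next theorem gives a statistical counterpart. A rough fit of the whole tree already provides a lens through which the root looks like a single noisy halfspace.

**Theorem 5.1 (Closing the loop).** *There are estimators, using no oracle, that achieve the following with probability at least $1-3e^{-d}$.*

*(a) If $0<\varepsilon<1/2$ and $m\ge Cdn\,\varepsilon^{-1}\log(1/\varepsilon)$, the test error is at most $\varepsilon$.*

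*(b) If $m\ge Cdn$, then*
$$\min_\pm|\hat u\pm u_0|\le C\,\frac dm\log\frac md .$$

The rate in (b) is optimal up to the logarithm, since learning a single halfspace to error $\varepsilon$ takes $\Omega(d/\varepsilon)$ examples (Long, 1995). At $m=Cdn$, Proposition 4.2 guarantees a small constant error, while (b) guarantees $O(D2^{-D})$. At $m=cdn$, the overlap is $O(d^{-1/4})$.

The closest precedents we know are the phase without generalization in parity machines (Hansel et al., 1992), the all-or-nothing transition in sparse regression (Reeves et al., 2019), and backward feature correction, in which later layers improve earlier ones (Allen-Zhu & Li, 2023).

These results are consistent with parents being captured first during training. They show that this order does not reflect a growing separation in the data that the splits require. Once its ancestors are known, a split next to the leaves needs the same order of examples as the root did.

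## 6 CONCLUSION

In an orthogonal tree, the sample cost of a split is governed by how much of the tree beneath it is known. We determined this dependence up to constants.

Several questions remain. We have not located the transition within its constant-factor window. The estimators of Theorem 5.1 use exhaustive search, and we make no claim that gradient descent attains their rates. Our upper bounds for non-root splits use the revealed ancestors.

## AI USE STATEMENT

This paper was produced by an AI system. The proofs have not been formally verified, and no experiments were run.

## REFERENCES

Z. Allen-Zhu and Y. Li. Backward feature correction: How deep learning performs deep (hierarchical) learning. *COLT*, 2023.

Anonymous. Layers as lenses: A feature learning narrative for gated deep networks. Submitted to ICLR 2027, 2026.

B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborová. The committee machine: Computational to statistical gaps in learning a two-layers neural network. *NeurIPS*, 2018.

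P. Banerjee, H. G. Ramaswamy, M. L. Yadav, and C. S. Lakshminarayanan. Deep networks learn features from local discontinuities in the label function. *ICLR*, 2025.

J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.

G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.*, 1991.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

L. Defilippis, F. Krzakala, B. Loureiro, and A. Maillard. Optimal scaling laws in learning hierarchical multi-index models. arXiv:2602.05846, 2026.

D. Hansel, G. Mato, and C. Meunier. Memorization without generalization in a multilayered neural network. *Europhys. Lett.*, 1992.

F. Krzakala, P. Mergny, and V. Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183, 2026.

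K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. *JASA*, 1992.

P. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Networks*, 1995.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 2006.

A. Montanari and Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434, 2026.

G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, and F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480, 2024.

J. Tropp. A comparison principle for functions of a uniformly random subspace. *Probab. Theory Related Fields*, 2012.

## A APPENDIX

### A.1 Notations

The standard normal density and distribution function are $\varphi$ and $\Phi$. The number of leaves under $v$ is $n_v=n2^{-\operatorname{lev}(v)}$. A vector that is not revealed is *hidden*.

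We use two facts repeatedly. Centered jointly Gaussian variables with correlation $\rho$ have $\mathbb E\operatorname{sgn}\zeta\operatorname{sgn}\zeta'=\frac2\pi\arcsin\rho$. Also, $D^4\le C\sqrt d$, because $d\ge2^{D+1}$.

### A.2 Agreement of Two Random Trees

Fix the revealed vectors. Since $d-(2^D-1)\ge d/2+1$, their orthogonal complement splits orthogonally as $E_1\oplus E_2$, where $\dim E_1$ exceeds the number of hidden routing vectors by at least $d/4$, and $\dim E_2$ exceeds the number of hidden leaves by at least $d/4$.

Draw the hidden routing vectors as a uniform orthonormal frame in $E_1$. Hidden leaves, if any, will be drawn independently in $E_2$. Let $U,U'$ be independent trees from this prior.

In this subsection we regard the subtree of $v$ as a tree of its own, so that levels and regions are measured from $v$. For nodes $i,i'$ at level $p$, put
$$B_{ii'}=2^p\,\mathbb P_x(R_i\cap R'_{i'}),\qquad \chi_p=\sum_{i,i'}B_{ii'}^2,\qquad T_p=\sum_iB_{ii}.$$
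The matrix $B$ is doubly stochastic, so $\chi_p\ge1$. Write $\chi$ and $T$ for the values at the leaf level.

**Lemma A.1.** *If $0\le\lambda2^k\le cd$, then*
$$\log\mathbb Ee^{\lambda\chi}\le\lambda2^k+CD^3,\qquad \log\mathbb Ee^{\lambda T}\le C\lambda2^k .$$

*Proof.* We omit pairs with $B_{ii'}=0$, whose descendants contribute nothing. Put $L(B)=1+\log(1/B)$. On $(0,1]$ we have $BL(B)\le1$ and $\sqrt B\,L(B)\le2$.

**Step 1: One level.** Let $F=R_i\cap R'_{i'}$. Let $a,b,r$ be the conditional means, given $F$, of $\operatorname{sgn}(u_i\cdot x)$, of $\operatorname{sgn}(u'_{i'}\cdot x)$, and of their product. For signs $s,s'$,
$$B_{is,i's'}=\tfrac12B_{ii'}(1+sa+s'b+ss'r).$$
With $\delta_{ii'}=|a|+|b|+|r|\le3$, this gives
$$\chi_{p+1}\le\chi_p+\sum_{i,i'} B_{ii'}^2\delta_{ii'}^2,\qquad B_{is,is}\le\tfrac12B_{ii}(1+\delta_{ii}).\tag{1}$$

If level $p$ is revealed, its vectors are orthogonal to the earlier vectors of both trees. Then $a=b=0$ and $\delta_{ii'}\le1$, so
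$$\chi_{p+1}\le2\chi_p,\qquad B_{is,is}\le B_{ii}.\tag{2}$$

Suppose level $p$ is hidden. Let $\Pi=\Pi_{ii'}$ project onto the span of the $2p$ vectors of the ancestors of $i$ in $U$ and of $i'$ in $U'$. We claim that
$$\delta_{ii'}^2\le C\,L(B_{ii'})\,q_{ii'},\qquad q_{ii'}:=|\Pi u_i|^2+|\Pi u'_{i'}|^2+(u_i\cdot u'_{i'})^2.\tag{3}$$
We may assume $q=q_{ii'}\le1/2$. Write $u_i\cdot x=\mu+\zeta$ with $\mu=\Pi u_i\cdot x$, and likewise $u'_{i'}\cdot x=\mu'+\zeta'$. The event $F$ depends only on $\Pi x$. The pair $(\zeta,\zeta')$ is independent of $\Pi x$, has variances at least $1/2$, and has correlation at most $4\sqrt q$ in absolute value. Given $\Pi x$, adding $\mu$ changes the sign of $\zeta$ with probability at most $|\mu|$. Hence
$$\delta_{ii'}\le4\sqrt q+4\,\mathbb E\big[|\mu|+|\mu'|\,\big|\,F\big].$$

The vector $\Pi u_i$ is orthogonal to the ancestors of $i$ in $U$. So, given $R_i$, we have $\mu=|\Pi u_i|Z$ with $Z$ standard normal. Also $\mathbb P(F\mid R_i)=B_{ii'}$. By Jensen's inequality,
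$$\exp\big(\tfrac14\mathbb E[Z^2\mid F]\big)\le\sqrt2/B_{ii'},$$
and so $\mathbb E[\mu^2\mid F]\le4L(B_{ii'})q$. The same holds for $\mu'$, which proves (3).

**Step 2: Averaging over a hidden level.** Let $\mathbb E_p$ denote expectation given the levels before $p$ in both trees. Let $\omega_{ii'}\ge0$ be determined by those levels, with row and column sums at most $1$. We claim that, for $0\le\lambda\le d/32$,
$$\mathbb E_p\exp\Big(\lambda\sum\omega_{ii'}q_{ii'}\Big)\le\exp\Big(\frac{32\lambda D}{d}\sum\omega_{ii'}\Big).\tag{4}$$

Let $u$ be uniform on the unit sphere of a subspace of dimension $d'\ge d/4$, and let $0\preceq A\preceq2I$. Write a standard Gaussian in that subspace as $g=|g|u$. Jensen's inequality and the bound $(1-t)^{-1/2}\le e^t$ on $[0,1/2]$ give
$$\mathbb Ee^{\lambda u^\top Au}\le\mathbb Ee^{\lambda g^\top Ag/d'}\le e^{8\lambda\operatorname{tr}A/d}.$$

Draw the $u_i$ one at a time, and then the $u'_{i'}$. Each is conditionally uniform on such a sphere. Integrate in reverse order, using $A=\sum_i\omega_{ii'}(\Pi_{ii'}+u_iu_i^\top)$ for $u'_{i'}$ and $A=\sum_{i'}\omega_{ii'}\Pi_{ii'}$ for $u_i$. Each trace is at most $2D$ times the corresponding column or row sum. This proves (4).

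**Step 3: The bound for $\chi$.** Take $\omega_{ii'}=B_{ii'}^2L(B_{ii'})\le B_{ii'}$. Entries with $B_{ii'}\ge4^{-D}$ contribute at most $CD\chi_p$ to $\sum\omega_{ii'}$. The others contribute at most $1\le\chi_p$. By (1), (3) and (4), a hidden level satisfies
$$\mathbb E_pe^{\lambda\chi_{p+1}}\le e^{\lambda(1+CD^2/d)\chi_p}\qquad(0\le\lambda\le cd).$$

Iterate from the leaves to $v$, using (2) at revealed levels. The coefficient $\lambda$ is multiplied in total by at most
$$2^k(1+CD^2/d)^D\le2^k(1+C'D^3/d)\le C''2^k.$$
It therefore stays in the permitted range when $\lambda2^k/d$ is small enough. Since $\chi_0=1$, the first bound follows.

**Step 4: The bound for $T$.** Use the potential
$$\Psi_p=1+\sum_i\big(B_{ii}+B_{ii}^{3/2}\big)\ge T_p.$$
A revealed level at most doubles it. At a hidden level, write $B=B_{ii}$ and $\delta=\delta_{ii}$. By (1), the children of $i$ contribute at most
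$$B(1+\delta)+2^{-1/2}B^{3/2}(1+\delta)^{3/2}.$$
We have $2^{-1/2}(1+\delta)^{3/2}\le\frac34+C\delta^2$. We also have $\delta\le t+\delta^2/t$ with $t=1/D+\sqrt B/4$. The contribution is therefore at most
$$(1+1/D)B+B^{3/2}+C\min(DB,\sqrt B)\,\delta^2.$$

Take diagonal weights $\omega_{ii}=\frac12\min(DB,\sqrt B)L(B)\le1$. Entries with $B\ge16^{-D}$ contribute at most $CD^2T_p$ to their sum. Each other entry contributes at most $CB^{1/4}\le C2^{-D}$. Thus $\sum\omega_{ii}\le CD^2\Psi_p$, and (3) and (4) give
$$\mathbb E_pe^{\lambda\Psi_{p+1}}\le e^{\lambda(1+1/D+CD^3/d)\Psi_p}\qquad(0\le\lambda\le cd).$$
The product of these factors over at most $D$ levels is bounded. Iterating as before, with $\Psi_0=3$, completes the proof. □

### A.3 Proof for Theorem 3.1

We use the second moment method for likelihood ratios (see, e.g., Banks et al., 2018). It suffices to prove the bounds on average over the prior.

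Let $\mathcal L_U$ be the likelihood ratio of the sample against a reference law that does not depend on $U$. Write $\mathbb E_{\rm ref}$ for expectation under that law, and put $\Gamma=\mathbb E_{\rm ref}[\mathcal L_U\mathcal L_{U'}]$.

Let $\theta=\theta(U)$ be a unit vector in a Hilbert space, let $\theta'=\theta(U')$, and let $\hat\theta$ be a unit-vector estimator. For an integer $l\ge1$, Jensen's inequality and Cauchy–Schwarz give
$$\begin{aligned}
\big(\mathbb E\langle\hat\theta,\theta\rangle^2\big)^l
&\le\mathbb E_{\rm ref}\big\langle\hat\theta^{\otimes2l},\mathbb E_U[\mathcal L_U\theta^{\otimes2l}]\big\rangle\\
&\le\big(\mathbb E[\langle\theta,\theta'\rangle^{2l}\Gamma]\big)^{1/2}
\le\big(\mathbb E\langle\theta,\theta'\rangle^{4l}\big)^{1/4}(\mathbb E\Gamma^2)^{1/4}.
\end{aligned}$$
Consequently,
$$\mathbb E\langle\hat\theta,\theta\rangle^2\le e^{1/4}\,\|\langle\theta,\theta'\rangle\|_{L^{4l}}\qquad\text{whenever }l\ge\log\mathbb E\Gamma^2.\tag{5}$$
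The vector $u_v$ is uniform on the sphere of $E_1$, so $\|u_v\cdot u'_v\|_{L^{4l}}\le C\sqrt{l/d}$. Hence
$$\mathbb E(\hat u\cdot u_v)^2\le C\sqrt{(1+\log\mathbb E\Gamma^2)/d}.\tag{6}$$

**Case 1: Revealed leaves.** Let the reference law use the known label outside $R_v$ and a fair coin on $R_v$. The event $R_v$ has probability $n_v/n$ and is independent of the coordinates of both subtrees. Given $R_v$, the two labels have correlation $\mathbb P(J=J'\mid R_v)=T/n_v$. Therefore
$$\Gamma=(1+T/n)^m\le e^{\alpha dT}.$$
Lemma A.1 gives $\log\mathbb E\Gamma^2\le C\alpha d2^k$, and (6) proves (b).

For (c), take $v=0$, $k=0$, and let $\theta$ be the label function in Gaussian $L^2$. Then $\langle\theta,\theta'\rangle=T/n$. For small $\alpha$ we may take $l=d$ in (5). Since $T^{4d}\le(4d/\lambda)^{4d}e^{\lambda T}$, Lemma A.1 with $\lambda=cd$ gives $\|T\|_{L^{4d}}\le C$. Thus $\mathbb E\langle\hat y,y\rangle^2\le C/n$. The test error is $(1-\langle\hat y,y\rangle)/2$, which proves (c).

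**Case 2: Hidden leaves.** The mean of the leaf vectors can be weakly learned at any $\alpha>0$, so we fix it and build it into the reference law.

Put $s=n_v-1\ge1$. Fix a unit vector $u^\circ\in E_2$, and an $s\times n_v$ matrix $M$ whose rows are orthonormal and orthogonal to $\mathbf 1$. Let $V$ be a uniform orthonormal $s$-frame in the complement of $u^\circ$ in $E_2$. That space has dimension $d'\ge s+d/4$. Take the leaf vectors to be the columns of
$$u^\circ\mathbf 1^\top/\sqrt{n_v}+VM,$$
which are orthonormal.

The label at leaf $j$ is then $\operatorname{sgn}(\tau+\xi_j)$, where $\tau=u^\circ\cdot x/\sqrt s$ and $\xi_j$ is standard normal and independent of $\tau$. The correlations $\rho_{jj'}=\mathbb E_x\xi_j\xi'_{j'}$ form the matrix
$$\rho=(n_v/s)\,M^\top V^\top V'M,$$
whose entries sum to zero.

On $R_v$, let the reference label be $+1$ with probability $\Phi(\tau)$. Outside $R_v$, use the known label. Given $R_v$, $\tau$, $J=j$ and $J'=j'$, the expected product of the two one-example likelihood ratios is
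$$1+\frac{\operatorname{Cov}(\mathbf 1\{\xi_j>-\tau\},\mathbf 1\{\xi'_{j'}>-\tau\}\mid\tau)}{\Phi(\tau)\Phi(-\tau)}.$$

Expand the indicators in Hermite polynomials and average over $\tau$. The result is $1+\kappa(\rho_{jj'})$, where $\kappa(t)=\sum_{l\ge1}\kappa_lt^l$, with $\kappa_l\ge0$ and $\sum\kappa_l=1$. The normalized Hermite coefficients of degrees one and two are $\varphi(\tau)$ and $-\tau\varphi(\tau)/\sqrt2$. Bessel's inequality gives $\varphi(\tau)^2\le\Phi(\tau)\Phi(-\tau)$, so $\kappa_2\le\mathbb E\tau^2/2\le1/n_v$.

Define the convex function
$$\psi(t)=\frac{t^2}{n_v}+\begin{cases}|t|^3,&|t|\le1,\\(3t^2-1)/2,&|t|>1.\end{cases}$$
Then $\kappa(t)\le\kappa_1t+\psi(t)$ on $[-1,1]$. Since the entries of $\rho$ sum to zero,
$$\Gamma=\Big(1+\frac1n\sum B_{jj'}\kappa(\rho_{jj'})\Big)^m\le e^{\alpha d(F_1(\rho)+F_2(\rho))},$$
where
$$F_1(\rho)=\kappa_1\sum\Big(B_{jj'}-\frac1{n_v}\Big)\rho_{jj'},\qquad F_2(\rho)=\sum B_{jj'}\psi(\rho_{jj'}).$$

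Next we replace $\rho$ by a Gaussian matrix, following the argument of Tropp (2012). Write a standard Gaussian $d'\times s$ matrix as $Z=V'(Z^\top Z)^{1/2}$. The two factors are independent. Hence $\mathbb E[Z\mid V']=(\mathbb E\varsigma)V'$, where $\varsigma$ is a uniformly chosen singular value of $Z$. We have $\mathbb E\varsigma^2=d'$ and $\mathbb E\varsigma^4=d'(d'+s+1)\le3d'^2$. Hölder's inequality gives $\mathbb E\varsigma\ge\sqrt{d'/3}$.

Moreover, $M^\top V^\top ZM$ has the law of an orthogonal projection of a standard Gaussian $n_v\times n_v$ matrix, and such a projection is a conditional expectation of that matrix. Two applications of Jensen's inequality now give $\mathbb EF(\rho)\le\mathbb EF(G)$ for every convex $F$. Here $G$ has independent $N(0,\sigma^2)$ entries with $\sigma^2\le48/d$.

Apply this conditionally on $B$. Since $\sum(B_{jj'}-1/n_v)^2=\chi-1$, Lemma A.1 gives
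$$\log\mathbb Ee^{4\alpha dF_1}\le\log\mathbb Ee^{C\alpha^2d(\chi-1)}\le C\alpha^2d(2^k-1)+CD^3.$$

For $F_2$, note that $\psi(t)\le\min(2t^2,\ t^2/n_v+|t|^3)$. So, for $g\sim N(0,\sigma^2)$ and $0\le\lambda\le cd$,
$$\mathbb Ee^{\lambda\psi(g)}\le1+\lambda\,\mathbb E[\psi(g)e^{2\lambda g^2}]\le1+C\lambda\Big(\frac1{n_vd}+\frac1{d^{3/2}}\Big).$$
Use this with $\lambda=4\alpha dB_{jj'}$ for each entry. Since $\sum B_{jj'}=n_v\le d$, we get $\log\mathbb Ee^{4\alpha dF_2}\le C\sqrt d$.

By Cauchy–Schwarz,
$$\log\mathbb E\Gamma^2\le C\alpha^2d(2^k-1)+C\sqrt d.$$
Substituting in (6) proves (a). □

### A.4 Proof for Proposition 4.2

We first record a moment formula. Suppose some routing vectors are revealed. Let $P$ project onto their orthogonal complement, and put $z=Px$. For an event $A$ determined by the revealed coordinates, define
$$\beta_j=\mathbb P(J=j\mid A),\qquad t_i=\sum_{j\text{ under }i+}\beta_ju_j-\sum_{j\text{ under }i-}\beta_ju_j .$$
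The $j$-th term of $y=\sum_j\mathbf 1_{R_j}\operatorname{sgn}(u_j\cdot x)$ is odd in $u_j\cdot x$. Given $R_j\cap A$, the coordinates of $z$ are independent. Only those of the hidden ancestors of $j$ have nonzero mean, namely $\pm\sqrt{2/\pi}$. Hence
$$\mathbb E[yz\mid A]=\sqrt{\tfrac2\pi}\sum_j\beta_ju_j,\qquad
\mathbb E[y(zz^\top-P)\mid A]=\tfrac2\pi\sum_{i}(u_it_i^\top+t_iu_i^\top),\tag{7}$$
where $i$ ranges over hidden routing nodes.

**Two candidates.** With nothing revealed, $\beta_j=1/n$ and $\mathbb Ey=0$. The $t_i$ are mutually orthogonal, with $|t_i|^2=2^{-\operatorname{lev}(i)}/n$. So the nonzero eigenvalues of $H=\mathbb E\hat H$ are $\pm\frac2\pi|t_i|$. The two extreme eigenvalues are simple, with gap at least $c/\sqrt n$. Their eigenvectors are $(u_0\pm\bar t)/\sqrt2$, where $\bar t=\sqrt n\,t_0$.

Compute $\hat H$ on half of the data. Bernstein's inequality over a $1/4$-net of the sphere gives $\|\hat H-H\|\le C\sqrt{d/m}$ with probability at least $1-e^{-2d}$. Put $\eta=\sqrt{dn/m}$. By the Davis–Kahan theorem, the normalized sum and difference of the extreme eigenvectors of $\hat H$ are within $C\eta$ of $u_0$ and $\bar t$, up to signs and order.

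**Choosing between them.** Let $\Theta(a,b)=\mathbb E[y\operatorname{sgn}(a\cdot x)(b\cdot x)]$. Conditioning on the routing coordinates and using $n\ge2$,
$$\Theta(u_0,\bar t)=\sqrt{\frac2{\pi n}},\qquad
\Theta(\bar t,u_0)=\Big(\frac2\pi\Big)^{3/2}\arcsin\frac1{\sqrt n}\le\sqrt{\frac1{\pi n}}.$$

To see that this gap is stable, let $F$ depend on $x$ through four linear forms. Condition on the component of $x$ orthogonal to the leaf vectors. Then $J$ is fixed, and $F$ is a function of $Qx$, where $Q$ projects onto a fixed subspace of the leaf span of dimension at most four. We have
$$\big\|\mathbb E[\operatorname{sgn}(u_j\cdot x)\mid Qx]\big\|_2^2=\tfrac2\pi\arcsin(|Qu_j|^2)\le|Qu_j|^2,\qquad \mathbb E|Qu_J|^2\le4/n.$$
Cauchy–Schwarz gives $|\mathbb E[yF]|\le2\|F\|_2/\sqrt n$.

Moving unit vectors $a,b$ by $C\eta$ changes $\operatorname{sgn}(a\cdot x)(b\cdot x)$ by at most $C\eta^{1/4}$ in $L^2$. It therefore changes $\Theta$ by at most $C\eta^{1/4}/\sqrt n$.

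Estimate $\Theta$ for both orders of the candidates on the other half of the data. The summands are sub-Gaussian, so both errors are at most $C\sqrt{d/m}=C\eta/\sqrt n$ with probability at least $1-e^{-2d}$. When $\eta$ is small, the order with the larger absolute value has the estimate of $\pm u_0$ first. □

### A.5 Proof for Theorem 4.1

For $d$ above a universal constant, the lower bounds follow from Theorem 3.1. For smaller $d$, the claimed rates are bounded, and $m^*\ge1$. Indeed, without data, $u_v$ may be any unit vector in a subspace of dimension at least four.

For the upper bounds, keep the examples that reach $v$, and resample their coordinates along its ancestors. This gives independent Gaussian examples labeled by the subtree of $v$. At the claimed sample sizes, there are at least $mn_v/(2n)$ of them with probability at least $0.9$. It is therefore enough to obtain overlap $0.6$ when $v$ is the root.

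We will normalize an estimator $\hat g$ whose mean is a nonzero multiple of $u_0$. The overlap is then at least one minus the relative error $\mathbb E|\hat g-\mathbb E\hat g|^2/|\mathbb E\hat g|^2$. As before, $P$ projects orthogonally to all revealed vectors, and $z=Px$.

**Case 1: Revealed leaves.** Let $A(x)$ be the set of leaves under $0+$ whose paths agree with the signs of $x$ at all revealed levels. It has $n2^{-k-1}$ elements, and it contains $J(x)$ exactly when $u_0\cdot x>0$. Use the lens
$$\Lambda(x)=\sum_{j\in A(x)}\operatorname{sgn}(u_j\cdot x).$$
Averaging first over the leaf coordinates gives
$$\mathbb E[y\Lambda z]=u_0/\sqrt{2\pi},\qquad \mathbb E|y\Lambda z|^2\le dn2^{-k-1}.$$
The sample mean of $y\Lambda z$ has relative error at most $\pi dn2^{-k}/m$. This proves (b).

**Case 2: Hidden leaves.** For $k=0$, use Proposition 4.2. For $k\ge1$, put $K=2^k$. Let $\nu(x)$ be the node at level $k+1$ that $x$ would reach if it were sent to $0+$ at the root. This node is computable from the revealed vectors, is uniform over $K$ values, and is independent of $z$.

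Split the data in half. Let $\hat g$ be the average, over all pairs with one example from each half, of
$$g=K\,y\tilde y\,\mathbf 1\{\nu=\tilde\nu\}\,(zz^\top-P)\tilde z.$$
Write $b_w$ and $H_w$ for the two moments in (7) with $A=\{\nu=w\}$. Then $\mathbb Eg=K^{-1}\sum_wH_wb_w$.

Let $\bar u_i$ be the average of the leaf vectors under $i$. Given $\nu=w$, half of the mass $\beta$ is uniform under $w$, and half is uniform under $0-$. Thus
$$b_w=\sqrt{\tfrac2\pi}\,\frac{\bar u_w+\bar u_{0-}}2,\qquad t_0=\frac{\bar u_w-\bar u_{0-}}2,\qquad |\bar u_w|^2=\frac{2K}n,\qquad|\bar u_{0-}|^2=\frac2n.$$
Every other hidden routing node $i$ has level at least $k+1$. So $\beta$ is constant under $i$, and $t_i\perp b_w$. It follows that
$$\mathbb Eg=\Big(\frac2\pi\Big)^{3/2}\frac{K-1}{2n}\,u_0 .$$

Both $|b_w|^2$ and $|t_i|^2$ are at most $\sum\beta_j^2\le K/n$, and hence $\|H_w\|_F^2\le dK/n$. The conditional means of $g$ given one example are $y(zz^\top-P)b_\nu$ and $\tilde yH_{\tilde\nu}\tilde z$. Each has second moment at most $2dK/n$. Also $\mathbb E|g|^2\le2Kd^2$.

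Pairs with no example in common are independent, so
$$\mathbb E|\hat g-\mathbb E\hat g|^2\le C\Big(\frac{dK}{nm}+\frac{Kd^2}{m^2}\Big).$$
The relative error is at most
$$C\Big(\frac{dn}{Km}+\frac{d^2n^2}{Km^2}\Big),$$
which is small once $m\ge Cdn/\sqrt K$. This proves (a). □

### A.6 Proof for Theorem 5.1

**Part (a).** We minimize the empirical error over a cover, as in Benedek & Itai (1991). The cover is made finer near the root.

Put $\eta=\varepsilon/16$ and $\eta_i=\eta\,2^{\operatorname{lev}(i)}/n$. For each node $i$, partition the sphere into at most $(6/\eta_i)^d$ pieces of diameter at most $\eta_i$. From each product of pieces that contains an orthonormal tree, select one such tree. The logarithm of the number selected is at most
$$d\sum_{l\ge0}n2^{-l}\log(6\cdot2^l/\eta)\le Cdn\log(1/\varepsilon).$$

Let $\tilde U$ be the representative of the true tree. Write $\tilde u_i=\gamma u_i+e$, where $e\perp u_i$, $|e|\le\eta_i$ and $\gamma\ge1/2$. For an ancestor $a$ of $i$, orthogonality in both trees gives
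$$|e\cdot u_a|=|\tilde u_i\cdot(u_a-\tilde u_a)|\le\eta_a.$$
These bounds sum to at most $\eta_i$, so $\mathbb E[|e\cdot x|\mid R_i]\le2\eta_i$.

The coordinate $u_i\cdot x$ is independent of $(e\cdot x,\mathbf 1_{R_i})$. Hence, given $R_i$, the two trees decide differently at $i$ with probability at most $2\eta_i$. Their labels differ with probability at most
$$\sum_i2^{-\operatorname{lev}(i)}\,2\eta_i\le4\eta=\varepsilon/4.$$

Apply multiplicative Chernoff bounds and a union bound. With probability at least $1-e^{-d}$, the tree $\tilde U$ has empirical error below $\varepsilon/2$, while every selected tree with test error above $\varepsilon$ has empirical error above $\varepsilon/2$. This proves (a).

**Part (b).** Fix a small universal $\varepsilon$ and split the data in three. Part (a) gives a classifier $\hat y$ with error at most $\varepsilon$. Proposition 4.2 gives a unit vector $\tilde u$ within $\varepsilon$ of $\pm u_0$. Condition on these outputs. Negating the root and swapping its subtrees preserves the labels, so we may assume $|\tilde u-u_0|\le\varepsilon$.

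*Building the lens.* Let $y_\pm$ be the label functions of the two subtrees. Draw $\xi$ uniformly from $[2,3]$, independently for each example, and define
$$\Lambda^*=\frac{y_+(x)-y_-(x)}2,\qquad \Lambda=\frac{\hat y(x+\xi\tilde u)-\hat y(x-\xi\tilde u)}2.$$
We claim that
$$\mathbb P(\Lambda\ne\Lambda^*\mid u_0\cdot x=t)\le C\sqrt\varepsilon\qquad\text{for all }|t|\le1.\tag{8}$$

Write $\tilde u=\gamma u_0+e$, where $e\perp u_0$, $|e|\le\varepsilon$ and $\gamma\ge3/4$. Let $x'=x\pm\xi\tilde u$. Given $t$, the coordinate $u_0\cdot x'$ has sign $\pm$ and is uniform on an interval of length $\gamma$ inside $[-4,4]$. Given that coordinate, the rest of $x'$ is a standard Gaussian shifted by $\pm\xi e$.

The density of $x'$ relative to $N(0,I_d)$ therefore has bounded $L^2$ norm. By Cauchy–Schwarz, $\hat y(x')=y(x')=y_\pm(x')$ except with probability $C\sqrt\varepsilon$. A union bound along the path through the subtree gives
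$$\mathbb P(y_\pm(x')\ne y_\pm(x)\mid t)\le3\sum_{i\ne0}2^{1-\operatorname{lev}(i)}|e\cdot u_i|\le6|e|\Big(\sum_{p\ge1}2^{-p}\Big)^{1/2}\le6\varepsilon.$$
This proves (8).

*Refitting the root.* On the last third of the data, let $\hat u$ maximize the empirical mean of $y\Lambda\operatorname{sgn}(u\cdot x)$ over unit vectors with $|u-\tilde u|\le\varepsilon$. Put
$$Y=y\Lambda\operatorname{sgn}(u_0\cdot x),\qquad W_u=\{\operatorname{sgn}(u\cdot x)\ne\operatorname{sgn}(u_0\cdot x)\}.$$
Since $u_0$ is feasible, the empirical mean of $Y\mathbf 1_{W_{\hat u}}$ is at most zero. Also
$$Y\ge\mathbf 1\{y_+\ne y_-\}-2\cdot\mathbf 1\{\Lambda\ne\Lambda^*\}.$$

Write a feasible $u\ne u_0$ as $\cos\theta\,u_0+\sin\theta\,w$, with $w\perp u_0$ a unit vector and $0<\theta\le3\varepsilon$. Then $\mathbb P(W_u)=\theta/\pi$. The event $\{y_+\ne y_-,\ |w\cdot x|\ge1/4\}$ is independent of $u_0\cdot x$ and has probability at least $0.5-0.2$. Therefore
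$$\mathbb P(W_u,\ y_+\ne y_-)\ge0.3\big(\Phi(\tfrac14\tan\theta)-\tfrac12\big)\ge c\theta.$$

On the other hand, $\mathbb P(W_u\mid u_0\cdot x=t)\le e^{-t^2\cot^2\theta/2}$. Using Cauchy–Schwarz and (8) for $|t|\le1$,
$$\mathbb P(W_u,\ \Lambda\ne\Lambda^*)\le C\varepsilon^{1/4}\int e^{-t^2\cot^2\theta/4}\,dt+e^{-\cot^2\theta/2}\le C\varepsilon^{1/4}\theta.$$
For small enough $\varepsilon$, we conclude that $\mathbb E[Y\mathbf 1_{W_u}]\ge c\theta$. This is a margin condition of the kind studied by Massart & Nédélec (2006).

Finally, put $\Delta=(d/m)\log(m/d)$. We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Section 5). For a class of events of VC dimension $O(d)$, they imply that, with probability at least $1-e^{-d}$, every event $A$ in the class has empirical probability within $C\sqrt{\mathbb P(A)\Delta}+C\Delta$ of $\mathbb P(A)$.

Apply this to the events $W_u\cap\{Y=\pm1\}$. At $u=\hat u$ we obtain
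$$c\theta\le C\sqrt{\theta\Delta}+C\Delta.$$
Hence $|\hat u-u_0|\le\theta\le C\Delta$. □
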